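\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Ghat}{\widehat{\mathcal{G}}}

\title{Approximating Morse Lyapunov functions for hyperbolic equilibria:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $C^1$ vector field on $\R^n$ with a hyperbolic, globally asymptotically stable equilibrium. For $n\geq 2$, Jongeneel recently showed that such a system has a Lyapunov function which is the squared norm of a smooth diffeomorphism and that, on compact sets, the certificate survives when this diffeomorphism is replaced by a $C^1$-close network of neural ODEs. His proof draws on the smooth converse Lyapunov theorem, a global Morse lemma and a universality theorem that rests on the structure of diffeomorphism groups. In this note we prove the full statement from basic ODE theory and mollification. Under the same assumption on the neural vector fields, namely $C^1$-density on compact sets, the argument covers every $n\geq 1$ and shows that one neural ODE layer followed by one affine map suffices.
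\end{abstract}

\section{Introduction}
The converse theorems of \citet{massera56}, \citet{kurzweil} and \citet{wilson} guarantee that asymptotic stability has a smooth certificate. To search for one numerically, it helps to know what shape it can be given. A convenient template is $V=\|\varphi\|^2$, with $\varphi$ a diffeomorphism vanishing at the equilibrium, \textit{e.g.}, see \citet{zhong}. Such a function is automatically positive definite and coercive, so only its decrease along solutions remains to be learned.

The main theorem of \citet[\S 5]{jonB} justifies this template for hyperbolic, globally asymptotically stable equilibria. It states that (i) a suitable $\varphi$ exists; (ii) on a compact set, every diffeomorphism sufficiently $C^1$-close to $\varphi$ also yields a certificate; and (iii) invertible neural networks (INNs) built from neural ODEs (NODEs) come that close. This note gives a short and self-contained proof of all three claims.

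\subsection{Setting}
We consider
\begin{equation}
\label{equ:f}
\dot{x}=f(x),\quad x\in\R^n,
\end{equation}
and keep the notation of \citet{jonB}. For $r\in\mathbb{N}_{\geq1}\cup\{\infty\}$, the set $\mathcal{S}^r_0(\R^n)$ consists of the $C^r$ vector fields for which $0$ is \textbf{\textit{globally asymptotically stable}} (GAS). That is, $0$ is a Lyapunov stable equilibrium and every solution $t\mapsto\phi_f^t(x)$ exists for all $t\geq0$ and tends to $0$. We write $f\in\mathcal{HS}^r_0(\R^n)$ if, in addition, $\D f(0)$ has no eigenvalue on the imaginary axis.

A $C^1$ function $V:\R^n\to\R_{\geq0}$ is a \textbf{\textit{Lyapunov function}} if its sublevel sets are compact (\textit{i.e.}, $V$ is coercive), $V^{-1}(0)=\{0\}$, and $L_fV:=\langle\nabla V,f\rangle<0$ on $\R^n\setminus\{0\}$. It is a Lyapunov function \textit{on $K$} if the last inequality is only required on $K\setminus\{0\}$. A smooth (\textit{i.e.}, $C^\infty$) Lyapunov function is \textbf{\textit{Morse}} if $\nabla^2V(0)\succ0$.

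We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B_\varrho$ for the open ball of radius $\varrho$ around $0$, and $\Diff^r(\R^n)$ for the $C^r$ diffeomorphisms of $\R^n$ onto itself. Errors on a compact set $K$ are measured by
\[
\|h\|_{K,1,\infty}:=\sup_{x\in K}\|h(x)\|+\sum_{i=1}^n\sup_{x\in K}\|\partial_ih(x)\|,
\]
which bounds both $\|h(x)\|$ and $\|\D h(x)\|$ on $K$.

Besides partitions of unity, mollifiers and Gr\"onwall's inequality, we use two textbook facts. First, the flow of a $C^r$ vector field is $C^r$ and its Jacobian solves the variational equation \citep[Ch.~V]{hartman}. Second, if $f\in\mathcal{HS}^1_0(\R^n)$, then $A:=\D f(0)$ is Hurwitz, so that $QA+A^{\mathsf T}Q\prec0$ for some $Q\succ0$ \citep[Thms.~4.6 and 4.7]{khalil}.

\medskip
\noindent\textbf{Contribution:} We prove the main theorem of \citet{jonB} with these tools alone (Theorem~\ref{thm:main}), and recover its non-hyperbolic corollary as well (Corollary~\ref{cor:main}). The largest saving comes from the observation that, on compact sets, every smooth diffeomorphism of $\R^n$ is a $C^1$-limit of \textit{one} autonomous flow followed by affine maps (Proposition~\ref{prop:one}). As a by-product, the network needs only one NODE layer and the restriction $n\geq2$ disappears.

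\subsection{General structure theorems are not needed}
The original proof, the only one we know of, imports three general results. For (i), a function supplied by the smooth converse Lyapunov theorem is glued to a quadratic form \citep[Thm.~3.1]{jonA}. The result is written as $\|\varphi\|^2$ by the global Morse lemma of \citet[Thm.~3.3]{boumal}, whose proof combines the local Morse lemma, the Palais--Cerf theorem and a gradient flow. For (iii), one invokes \citet[Thm.~44]{ishikawa}, which extends \citet{teshima}. There, the target is replaced by a compactly supported diffeomorphism, which is factored into finitely many flows by means of the simplicity theorem for diffeomorphism groups.

We use none of these results. A Lyapunov function is given by an explicit integral, and since it is exactly quadratic near $0$, a gradient flow alone produces $\varphi$ (Section~\ref{sec:morse}). One estimate replaces the separate analyses of a ball and its complement in the original proof of (ii) (Section~\ref{sec:robust}). The chain rule replaces the factorization into flows (Section~\ref{sec:universal}). Most of the individual devices are classical, and we credit them where they appear.

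\section{Morse Lyapunov functions from two flows}
\label{sec:morse}
A linear change of coordinates will make $\|x\|^2$ decrease along solutions near $0$. We correct this function further out by integrating a cost along solutions, an idea going back to \citet{massera49}. An additive correction of this kind appears, at the $C^1$ level, in the proof of \citet[Thm.~7]{liu}. The smoothing step is the usual one, \textit{cf}. \citet[Ch.~2]{hirsch}.

\begin{lemma}[Correcting a local quadratic certificate]
\label{lem:V}
Let $f\in\mathcal{S}^1_0(\R^n)$ satisfy $\langle x,f(x)\rangle<0$ for $0<\|x\|\leq3$. Then there is a smooth Lyapunov function $V$ such that
\begin{equation}
\label{equ:normal}
V(x)\geq\|x\|^2\ \text{ on }\R^n,\qquad V(x)=\|x\|^2\ \text{ on }B_1.
\end{equation}
\end{lemma}
\begin{proof}
Let $q(x):=\|x\|^2$, and take a smooth $\chi:\R^n\to[0,1]$ that is $0$ on $B_2$ and $1$ outside $B_3$. Set
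\[
\omega:=\chi\cdot\big(1+(L_fq)^2\big),\qquad w:=\omega-L_fq,\qquad u(x):=\int_0^\infty\omega(\phi_f^t(x))\,\mathrm{d}t\geq 0.
\]
Then $w>0$ away from $0$: on $B_3\setminus\{0\}$ because $L_fq<0$, and outside $B_3$ because $1+s^2>s$ for all $s\in\R$. The $C^1$ function $\omega$ vanishes on the forward invariant ball $B_2$. So on the open set $\{x:\phi_f^T(x)\in B_2\}$ the integral stops at $T$, and by attractivity these sets cover $\R^n$. Hence $u$ is $C^1$ and vanishes on $B_2$. Differentiating along solutions gives $L_fu=-\omega$, that is, $L_f(q+u)=-w$.

It remains to smooth $u$. Use a locally finite smooth partition of unity to write $u=\sum_{j\geq1}u_j$, with each $u_j\geq0$ of class $C^1$ and compactly supported. Let $v_j$ be the convolution of $u_j$ with a nonnegative mollifier of radius $r_j<1$. Both $u_j$ and $v_j$ are supported in the compact set $N_j:=\operatorname{supp}u_j+\overline{B}_1$. This set misses $B_1$, so $w$ is bounded away from zero on it. As $\nabla v_j\to\nabla u_j$ uniformly when $r_j\to0$, we can fix $r_j$ such that $|L_f(v_j-u_j)|\leq2^{-j-1}w$ everywhere. The family $(N_j)$ is locally finite. Thus $V:=q+\sum_jv_j$ is smooth, satisfies~\eqref{equ:normal}, and has $L_fV\leq-w/2$.
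\end{proof}

Next, we straighten $V$ along a normalized gradient flow, as do \citet{gsw} and \citet{boumal}. The formula $\varphi=\lim_{t\to\infty}e^t\psi^t$ used below is familiar from linearization theory, \textit{cf}. \citet{lan} and \citet{blm}. Under~\eqref{equ:normal} this limit is reached in finite time, and nothing needs to be done at the origin.

\begin{lemma}[Straightening]
\label{lem:phi}
Let $V$ be a smooth function that satisfies~\eqref{equ:normal} and has no critical point besides $0$. Then $V=\|\varphi\|^2$ for some $\varphi\in\Diff^\infty(\R^n)$.
\end{lemma}
\begin{proof}
The vector field $g:=-2V\nabla V/\|\nabla V\|^2$, with $g(0):=0$, equals $-x$ on $B_1$ and is therefore smooth. Since $L_gV=-2V$, its flow $\psi$ satisfies
\[
V(\psi^t(x))=e^{-2t}V(x),
\]
and by coercivity it exists for all $t\in\R$. Let $U_t:=\{V<e^{2t}\}$. By~\eqref{equ:normal} we have $U_0=B_1$, so $e^t\psi^t$ maps $U_t$ diffeomorphically onto $B_{e^t}$. For $\tau\geq0$, the map $\psi^\tau$ acts on $B_1$ as multiplication by $e^{-\tau}$, whence $e^{t+\tau}\psi^{t+\tau}=e^t\psi^t$ on $U_t$. These diffeomorphisms thus extend one another and define a diffeomorphism $\varphi$ from $\bigcup_tU_t=\R^n$ onto $\bigcup_tB_{e^t}=\R^n$. Finally, for $x\in U_t$ we have $\|\varphi(x)\|^2=e^{2t}V(\psi^t(x))=V(x)$.
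\end{proof}

\section{Perturbing the Lyapunov inequality}
\label{sec:robust}
The margin in $L_fV<0$ vanishes at the equilibrium, so the approximation error has to vanish there too. The three-term expansion below is the one \citet{jonB} uses on a small ball. We apply it on all of $K$, which need not be convex.

\begin{lemma}[A quadratic error bound]
\label{lem:error}
Let $f,\varphi\in C^1(\R^n;\R^n)$ vanish at $0$, let $V:=\|\varphi\|^2$, and let $K$ be a compact neighbourhood of $0$. There is an $M>0$ such that, whenever $\varphi_\theta\in C^1(\R^n;\R^n)$ and $\|\varphi_\theta-\varphi\|_{K,1,\infty}\leq\epsilon\leq1$, the function $V_\theta:=\|\varphi_\theta-\varphi_\theta(0)\|^2$ satisfies
\[
|L_fV_\theta(x)-L_fV(x)|\leq M\epsilon\|x\|^2\quad\forall x\in K.
\]
\end{lemma}
\begin{proof}
Pick $\delta\in(0,1]$ with $B_\delta\subseteq K$, and $C\geq2/\delta$ such that $\|f(x)\|\leq C\|x\|$, $\|\varphi(x)\|\leq C\|x\|$ and $\|\D\varphi(x)\|\leq C$ on $K$. The map $h:=\varphi_\theta-\varphi_\theta(0)-\varphi$ vanishes at $0$ and satisfies $\|h\|\leq2\epsilon$ and $\|\D h\|\leq\epsilon$ on $K$. Hence $\|h(x)\|\leq C\epsilon\|x\|$ on $K$: inside $B_\delta$ by the mean value inequality, and outside because $C\|x\|\geq2$. As $V_\theta=\|\varphi+h\|^2$,
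\[
\tfrac12L_f(V_\theta-V)=\langle h,\D\varphi\,f\rangle+\langle\varphi,\D h\,f\rangle+\langle h,\D h\,f\rangle.
\]
Each term is at most $C^3\epsilon\|x\|^2$ in absolute value, so $M:=6C^3$ works.
\end{proof}

\section{Universal approximation with one neural ODE layer}
\label{sec:universal}
Let $\Lip^1$ denote the globally Lipschitz $C^1$ vector fields on $\R^n$. A class $\Ghat\subseteq\Lip^1$ is a \textbf{\textit{$W^{1,\infty}$-universal approximator}} for $\Lip^1$ if it is dense in $\Lip^1$ with respect to $\|\cdot\|_{K,1,\infty}$ for every compact $K$. Networks with $\mathsf{tanh}$ activations are an example \citep{hornik}. The class $\mathrm{INN}_{\Phi(\Ghat)}\subseteq\Diff^1(\R^n)$ consists of the compositions
\[
W_1\circ\phi^1_{g_1}\circ\cdots\circ W_k\circ\phi^1_{g_k},\qquad k\geq1,
\]
of time-one maps of fields $g_i\in\Ghat$ and invertible affine maps $W_i$.

We show that $k=1$ is enough. The flow contracts $K$ into a small neighbourhood of $0$, on which $\varphi$ is almost linear, and the affine map magnifies the result. The rescaling involved is the one \citet[p.~34]{milnor} uses to deform a diffeomorphism into its linear part. We have not seen it used to bound the depth of NODE-based INNs.

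\begin{proposition}[One layer suffices]
\label{prop:one}
Let $n\geq1$ and let $\Ghat\subseteq\Lip^1$ be a $W^{1,\infty}$-universal approximator for $\Lip^1$. For every $\varphi\in\Diff^\infty(\R^n)$, compact $K\subseteq\R^n$ and $\epsilon>0$, there are $\widehat g\in\Ghat$ and an invertible affine map $W$ such that $\|W\circ\phi^1_{\widehat g}-\varphi\|_{K,1,\infty}<\epsilon$.
\end{proposition}
\begin{proof}
By absorbing a translation into $W$ and enlarging $K$, we may assume that $\varphi(0)=0$ and that $K$ is a closed ball of positive radius around $0$. Set
\[
\psi^t(x):=\varphi^{-1}\big(e^{-t}\varphi(x)\big),\qquad W_t:=e^t\,\D\varphi(0).
\]
Then $\psi$ is the flow of the smooth vector field $g(x):=-\D\varphi(x)^{-1}\varphi(x)$. By the chain rule,
\begin{equation}
\label{equ:chain}
\D(W_t\circ\psi^t)(x)=\D\varphi(0)\;\D(\varphi^{-1})\big(e^{-t}\varphi(x)\big)\;\D\varphi(x)\longrightarrow\D\varphi(x)\quad\text{as }t\to\infty,
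\end{equation}
uniformly on $K$. Both $W_t\circ\psi^t$ and $\varphi$ vanish at $0$, so the maps converge uniformly on $K$ as well. Fix $T>0$ with $\|W_T\circ\psi^T-\varphi\|_{K,1,\infty}<\epsilon/2$.

What remains is the standard continuous dependence of a flow on its vector field. Let $N$ be a closed ball containing the $1$-neighbourhood of $\{\psi^t(x):x\in K,\ 0\leq t\leq T\}$. Multiply $Tg$ by a compactly supported smooth function that equals $1$ on $N$. This gives $G\in\Lip^1$, with Lipschitz constant $\ell$ say, such that $\phi^t_G=\psi^{tT}$ on $K$ for $t\in[0,1]$. Choose $G_j\in\Ghat$ with $\eta_j:=\|G_j-G\|_{N,1,\infty}\to0$. For $x\in K$ and $t\in[0,1]$, Gr\"onwall's inequality gives
\[
\|\phi^t_{G_j}(x)-\phi^t_G(x)\|\leq\eta_je^{\ell}
\]
for as long as $\phi^t_{G_j}(x)$ stays in $N$, which it does on all of $[0,1]$ once $\eta_je^\ell<1$. The Jacobian $\D\phi^t_{G_j}(x)$ solves $\dot J=\D G_j(\phi^t_{G_j}(x))J$ with $J(0)=I$. The coefficient of this linear equation converges to $\D G(\phi^t_G(x))$ uniformly on $[0,1]\times K$, so by Gr\"onwall's inequality the Jacobians converge uniformly too. Hence $\|\phi^1_{G_j}-\psi^T\|_{K,1,\infty}\to0$, and we take $W:=W_T$ and $\widehat g:=G_j$ for a large $j$.
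\end{proof}

\begin{remark}[The role of the affine map]
\label{rem:affine}
A single autonomous flow is subject to obstructions, \textit{e.g.}, it cannot exchange and compress two disjoint balls \citep[Thm.~2.7]{llz}. Proposition~\ref{prop:one} avoids them through $W_T$. This map also amplifies errors by a factor of order $e^T$, so $\widehat g$ may have to be very accurate. Like the original result, ours gives no bound on the size of the network that represents $\widehat g$.
\end{remark}

\section{Approximation of stability certificates}
We can now assemble the main theorem of \citet{jonB}, with $n=1$ included and with one layer in~(iii).

\begin{theorem}[Neural certificates for hyperbolic GAS equilibria]
\label{thm:main}
Let $f\in\mathcal{HS}^r_0(\R^n)$, where $r\in\mathbb{N}_{\geq1}\cup\{\infty\}$ and $n\geq1$, and let $A:=\D f(0)$.
\begin{enumerate}[(i)]
\item There is a $\varphi\in\Diff^\infty(\R^n)$ such that $V:=\|\varphi\|^2$ is a Morse Lyapunov function for~\eqref{equ:f} and $P:=\nabla^2V(0)$ satisfies $PA+A^{\mathsf T}P\prec0$.
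\item For every such $\varphi$ and every compact neighbourhood $K$ of $0$, there is an $\epsilon_K>0$ with the following property. If $\varphi_\theta\in\Diff^1(\R^n)$ and $\|\varphi_\theta-\varphi\|_{K,1,\infty}<\epsilon_K$, then $V_\theta:=\|\varphi_\theta-\varphi_\theta(0)\|^2$ is a Lyapunov function on $K$. It certifies that $0$ is asymptotically stable and attracts the whole forward invariant set
\[
\Omega:=\big\{x\in K:V_\theta(x)\leq\min\nolimits_{\partial K}V_\theta\big\}.
\]
\item If $\Ghat\subseteq\Lip^1$ is a $W^{1,\infty}$-universal approximator for $\Lip^1$, then $\mathrm{INN}_{\Phi(\Ghat)}$ contains such a $\varphi_\theta$, and it can be taken of the form $W\circ\phi^1_{\widehat g}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{(i)} Take $Q\succ0$ with $QA+A^{\mathsf T}Q\prec0$. As $f(x)=Ax+o(\|x\|)$, we have $\langle Qx,f(x)\rangle<0$ for all small $x\neq0$. Let $S:=\lambda Q^{1/2}$. In the coordinates $z=Sx$ the vector field becomes $\widetilde f(z):=Sf(S^{-1}z)$, and $\langle z,\widetilde f(z)\rangle=\lambda^2\langle Qx,f(x)\rangle$. For large $\lambda>0$ this is negative whenever $0<\|z\|\leq3$. Lemma~\ref{lem:V} then yields a Lyapunov function $\widetilde V$ for $\widetilde f$. Strict decrease excludes critical points other than $0$, so $\widetilde V=\|\widetilde\varphi\|^2$ by Lemma~\ref{lem:phi}. Now $\varphi:=\widetilde\varphi\circ S$ is as required, with $P=2\lambda^2Q$.

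\textit{(ii)} We have $L_fV(x)=\frac12\langle x,(PA+A^{\mathsf T}P)x\rangle+o(\|x\|^2)$, and $L_fV<0$ away from $0$. By compactness, $L_fV(x)\leq-2c\|x\|^2$ on $K$ for some $c>0$. With $\epsilon_K:=\min\{1,c/M\}$, Lemma~\ref{lem:error} gives
\begin{equation}
\label{equ:decrease}
L_fV_\theta(x)\leq-c\|x\|^2\quad\forall x\in K.
\end{equation}
As the squared norm of a diffeomorphism that fixes $0$, the function $V_\theta$ is coercive and vanishes only at $0$. In particular, $\gamma:=\min_{\partial K}V_\theta>0$. The set $\{V_\theta<\gamma\}$ is the preimage of an open ball under this diffeomorphism. It is therefore connected, and as it contains $0$ and misses $\partial K$, it lies in $K$. So does its closure $\{V_\theta\leq\gamma\}$, which thus equals $\Omega$. Hence~\eqref{equ:decrease} holds on an entire compact sublevel set, and Lyapunov's direct method gives invariance, stability and attraction.

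\textit{(iii)} Apply Proposition~\ref{prop:one} with $\epsilon=\epsilon_K$.
\end{proof}

Hyperbolicity served only to construct $\varphi$ and to bound $L_fV$ near $0$. We therefore also recover the practical stability result of \citet{jonB}, again with one layer.

\begin{corollary}[Certificates away from the equilibrium]
\label{cor:main}
Let $f\in\mathcal{S}^r_0(\R^n)$, where $r\in\mathbb{N}_{\geq1}\cup\{\infty\}$ and $n\geq1$, and suppose that $f$ has a Lyapunov function $V=\|\varphi\|^2$ with $\varphi\in\Diff^\infty(\R^n)$. Let $K$ be a compact neighbourhood of $0$ and let $\varrho>0$. Then there is an $\epsilon_{K,\varrho}>0$ such that $V_\theta:=\|\varphi_\theta-\varphi_\theta(0)\|^2$ satisfies $L_fV_\theta<0$ on $K\setminus B_\varrho$ for every $\varphi_\theta\in\Diff^1(\R^n)$ with $\|\varphi_\theta-\varphi\|_{K,1,\infty}<\epsilon_{K,\varrho}$. For $\Ghat$ as in Theorem~\ref{thm:main}, some $\varphi_\theta=W\circ\phi^1_{\widehat g}\in\mathrm{INN}_{\Phi(\Ghat)}$ meets this bound.
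\end{corollary}
\begin{proof}
By compactness, $L_fV(x)\leq-2c\|x\|^2$ on $K\setminus B_\varrho$ for some $c>0$. Take $\epsilon_{K,\varrho}:=\min\{1,c/M\}$ and apply Lemma~\ref{lem:error} and Proposition~\ref{prop:one}.
\end{proof}

\section{Conclusion}
For a hyperbolic GAS equilibrium, both the existence of a certificate $\|\varphi\|^2$ and its neural approximation on compact sets follow from explicit formulas involving flows. The proof also shows that one NODE layer is expressive enough. In view of Remark~\ref{rem:affine}, it would be interesting to quantify how much additional layers reduce the required width or improve conditioning.

\subsection*{Generative AI Use}
This note, including its proofs, was written by an AI model (Claude).

\end{document}
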